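\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\matA}{\mathbf{A}}
\newcommand{\matB}{\mathbf{B}}
\newcommand{\matC}{\mathbf{C}}
\newcommand{\matG}{\mathbf{G}}
\newcommand{\matM}{\mathbf{M}}
\newcommand{\matP}{\mathbf{P}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\numberwithin{equation}{section}

\begin{document}

\title{Optimally Reliable Approximate Gradient Coding\\ via Concatenated Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate gradient codes estimate a sum of $k$ gradients when a fraction $\delta$ of $k$ compute nodes straggle. Charles, Papailiopoulos and Ellenberg showed that, under random stragglers, $O(\log k)$ tasks per node give multiplicative error $O(\log k/k)$ with failure probability $1/k$. They asked for the optimal tradeoff between load, error and failure probability. We determine this tradeoff to first order for vanishing error $\epsilon\gg 1/k$ and subexponential failure probability, and up to constant factors in general. With $s$ tasks per node, the least possible probability of error above $\epsilon$ is $(\delta^{(1+o(1))s}/\epsilon)^{(1-\delta)\epsilon k}$ for $1/k\ll\epsilon\ll 1/s\ll 1$, and one code attains it for all such $\epsilon$ at once. At the load and error of the original theorem, the failure probability drops to $k^{-\Theta(\log k)}$, with the optimal constant in the exponent.
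\end{abstract}

\section{Introduction}

A synchronous distributed computation finishes only when its slowest nodes, the \emph{stragglers}, have finished. Gradient coding, introduced by Tandon et al.\ \cite{TLDK}, removes this wait by assigning each gradient to several nodes. If the sum must be recovered exactly for every set of stragglers, then each node needs more tasks than there are stragglers. Raviv et al.\ \cite{RTTD} relaxed the goal to approximate recovery. Their expander codes have worst-case multiplicative error $O(1/s)$ with $s$ tasks per node and a constant fraction of stragglers. Later work on the worst case uses block designs and their relaxations \cite{KKR,SW,JZW} and treats communication constraints \cite{MR}.

Much smaller errors are possible when the stragglers are random. Charles, Papailiopoulos and Ellenberg \cite{CPE} proved that the Fractional Repetition Code (FRC) of \cite{TLDK} with $s=O(\log k)$ has multiplicative error $O(\log k/k)$ with probability $1-1/k$. Wang, Liu and Shroff \cite{WLS} showed that, with a fraction $\delta$ of stragglers, load $(1+o(1))\log k/\log(1/\delta)$ is necessary and sufficient for exact recovery with probability $1-o(1)$. For error $1/k\le\epsilon\le O(1/\log^2k)$ they proved the lower bound $s\ge(\log(1/\epsilon)-O(\log\log k))/\log(1/\delta)$. They also proposed batch raptor codes, whose average load is $O(\log(1/\epsilon))$ and whose maximum load is of order $1/\epsilon$. The failure probability of those codes is stated as $e^{-c_0k}$, without the dependence of $c_0$ on $\epsilon$. Glasgow and Wootters \cite{GW} built codes from expander graphs whose expected error under independent stragglers is $\delta^{s-o(s)}$, close to the optimal value $\delta^s$ of the FRC.

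These results describe the best typical or expected error. They do not say how unlikely a larger error can be made, which is what matters if every iteration of a long computation must be accurate. The last open problem of \cite{CPE}, called there the \emph{approximate gradient coding capacity}, asks for the optimal tradeoff between all three of the load, the error and the probability of recovery.

\paragraph{Our Contributions}
We solve this problem asymptotically for every fixed $\delta$. We construct the \emph{Concatenated Gradient Code} (CGC), bound the whole tail of its decoding error, and prove a matching lower bound for all real assignment matrices. At logarithmic load and error $\Theta(\log k/k)$, the CGC fails with probability $k^{-\Theta(\log k)}$. We show that FRCs and the codes of \cite{GW} fail with probability at least $k^{-O(1)}$ in this regime, so the gain cannot come from a finer analysis of those codes.

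The lower bound of \cite{WLS} counts the tasks that no non-straggler computes, and charges one unit of error for each. This does not give the right exponent. We show that the non-stragglers span too small a space to lose a few random tasks without disturbing the others, so that each such loss costs about $1/(1-\delta)$ units. The CGC pays this price and asymptotically nothing more.

\section{Setup}

\subsection{Notation}
Bold letters denote vectors and matrices, $\ones_m$ is the all ones vector in $\RR^m$, and $[m]=\{1,\dots,m\}$. We write $\matG_R$ for the submatrix of $\matG$ with columns in $R$. Logarithms are natural. The straggler fraction $\delta\in(0,1)$ is fixed, all constants may depend on it, and $\beta:=1-\delta$.

\subsection{Problem Statement}
We use the model of the main theorem of \cite{CPE}. There are $k$ tasks $f_1,\dots,f_k$ and $k$ compute nodes. A \emph{code} is a matrix $\matG\in\RR^{k\times k}$, and node $j$ returns $\sum_i\matG_{i,j}f_i$. The code has \emph{load} $s$ if each column has at most $s$ non-zero entries. The set $R$ of non-stragglers is uniform among the subsets of $[k]$ of size $r=(1-\delta)k$, which we take to be an integer. The master approximates $\sum_if_i$ by a linear combination of the messages it receives.

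\begin{definition}[\cite{CPE}]
The optimal decoding error of the non-straggler matrix $\matA=\matG_R$ is
$\err(\matA):=\min_{\mathbf{x}}\|\matA\mathbf{x}-\ones_k\|_2^2$.
The multiplicative error is $\err(\matA)/k$.
\end{definition}

\begin{definition}
The failure probability of $\matG$ at level $\epsilon$ is $\PP(\err(\matA)>\epsilon k)$, where only $R$ is random. We let $s^*(k,\epsilon,\eta)$ be the least load of a code whose failure probability at level $\epsilon$ is at most $\eta$.
\end{definition}

Here is an informal version of our main result. The precise statements are Theorems \ref{thm:lower} and \ref{thm:upper}.

\begin{theorem}\label{thm:main}
For every large $s\le k$ there is a code of load $s$ such that, for all $\epsilon\in(0,1]$,
$$\PP\big(\err(\matA)>\epsilon k\big)\le\left(\frac{\delta^{(1-o(1))s}}{\epsilon}\right)^{(1-\delta)\epsilon k}.$$
For $1/k\ll\epsilon\ll1/s$, no code with failure probability below $1/2$ improves on this except in the $o(1)$ term.
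\end{theorem}

Solving for the load gives the tradeoff asked for in \cite{CPE}. Theorem \ref{thm:capacity} is the formal version, and it also gives the order of $s^*$ in the remaining regimes.

\begin{theorem}\label{thm:informalcap}
If $1/k\ll\epsilon\ll1$ and $e^{-o(k)}\le\eta\le1/3$, then
$$s^*(k,\epsilon,\eta)=\frac{1+o(1)}{\log(1/\delta)}\left(\log\frac1\epsilon+\frac{\log(1/\eta)}{(1-\delta)\epsilon k}\right).$$
\end{theorem}

The first term is the one identified in \cite{WLS}. The second is the cost of reliability. For comparison, the formal version of the main theorem of \cite{CPE} is the following.

\begin{theorem}[\cite{CPE}]\label{thm:cpe}
Let $\alpha\ge0$ be an integer and $s\ge(1+\frac1{1+\alpha})\frac{\log k}{1-\delta}$. Then the FRC of load $s$ satisfies $\PP(\err(\matA)>\alpha s)\le1/k$.
\end{theorem}

For fixed $\alpha\ge1$ and $s=\Theta(\log k)$, Corollary \ref{cor:log} replaces $1/k$ by $k^{-\Theta(\log k)}$ at the same load and the same error.

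\medskip
\noindent{\bf Decoding:} All our results concern optimal decoding, which is a least squares problem. The decoding vectors built in Section \ref{sec:cgc} serve only to bound its value, and the master does not need to find them.

\section{Lower Bounds on the Failure Probability}

We will use the following estimate. A given set of $h\le\delta k$ nodes consists entirely of stragglers with probability
\begin{equation}\label{eq:allstraggle}
\frac{\binom{k-h}{r}}{\binom kr}=\prod_{j=0}^{h-1}\frac{\delta k-j}{k-j}\ge\left(\delta-\frac hk\right)^h.
\end{equation}

\subsection{Fractional Repetition Codes and Graph Codes}
The FRC splits the tasks into blocks of size $s$ and gives each block to $s$ nodes. With $k$ tasks and $k$ nodes, the graph codes of \cite{GW} use blocks of size $s/2$, each again held by $s$ nodes.

\begin{lemma}\label{lem:frc}
If $s,t=O(\log k)$, then both codes satisfy $\PP(\err(\matA)>t)\ge k^{-O(1)}$.
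\end{lemma}
\begin{proof}
Fix $\lfloor2t/s\rfloor+1$ blocks. They contain more than $t$ tasks and are held by at most $2t+s$ nodes. If these nodes all straggle, then $\matA$ has more than $t$ zero rows, and each contributes $1$ to $\err(\matA)$. Now apply \eqref{eq:allstraggle}.
\end{proof}

\subsection{Arbitrary Gradient Codes}
For a general code, we start from a set of nodes that decodes well and remove every node that computes one of about $\epsilon r$ random tasks. We show that this often pushes the error above $\epsilon k$. We then count the sets that arise in this way.

\begin{theorem}\label{thm:lower}
For every $\xi\in(0,1)$ there is an integer $C_1=C_1(\delta,\xi)\ge1$ with the following property. If $s\ge C_1$, $\epsilon k\ge C_1$ and $\epsilon s\le1/C_1$, then every code of load $s$ satisfies
$$\PP\big(\err(\matA)>\epsilon k\big)\ge\min\left\{\frac12,\left(\frac{\delta^{(1+\xi)s}}{\epsilon}\right)^{\epsilon r}\right\}.$$
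\end{theorem}

\begin{proof}
Assume that the failure probability is below $1/2$. Set
$$\kappa=\xi/20,\qquad m=\lceil(1+7\kappa)\epsilon r\rceil,\qquad h=\lfloor(1+\kappa)ms\rfloor.$$
For large $C_1$ we have $m\le(1+8\kappa)\epsilon r\le2\epsilon k$ and $h\le4\epsilon sk$. Hence $h+m\le\kappa r$ and $\delta-h/k\ge\delta^{1+\kappa}$.

Let $d_i$ be the number of non-zero entries in row $i$ of $\matG$, and let $I=\{i:d_i\le s/\kappa\}$. Since $\sum_id_i\le sk$, we have $|I|\ge(1-\kappa)k\ge k/2$. The average of $d_i$ over $I$ is at most $s$, because every excluded row has $d_i>s$.

Draw a uniform set $R^+$ of $r+h$ nodes and, independently, a uniform tuple $T=(i_1,\dots,i_m)\in I^m$. Let $\matP$ be the orthogonal projection onto the column span of $\matG_{R^+}$. Put $\vv=\matP\ones_k$ and $\va=\sum_l\mathbf{e}_{i_l}$, where the $\mathbf{e}_i$ are the standard basis vectors. Call the draw \emph{successful} if
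$$\text{(a) }\err(\matG_{R^+})\le\epsilon k,\quad\ 
\text{(b) }\sum_ld_{i_l}\le h,\quad\ 
\text{(c) }\va^T\vv\ge(1-\kappa)m,\quad\ 
\text{(d) }\va^T\matP\va\le\frac{(1+\kappa)^2}{1-\kappa}\beta m.$$

\emph{Success has probability at least $\kappa/8$.} Adding columns cannot increase the error, so (a) has probability at least $1/2$. Fix $R^+$ satisfying (a), so that $\|\ones_k-\vv\|_2^2\le\epsilon k$. As $\operatorname{tr}\matP\le r+h$ and $\|\matP\|_2\le1$,
$$\EE[\va^T\matP\va]=\frac m{|I|}\sum_{i\in I}\matP_{i,i}+\frac{m(m-1)}{|I|^2}\sum_{i,j\in I}\matP_{i,j}\le\frac{m(r+h+m)}{|I|}\le\frac{1+\kappa}{1-\kappa}\beta m.$$
By Markov's inequality, (d) holds with probability at least $\kappa/(1+\kappa)\ge\kappa/2$. Each $d_{i_l}$ has mean at most $s$ and variance at most $s^2/\kappa$. By Chebyshev's inequality, (b) fails with probability at most $1/(\kappa^3m)$. Finally, $\EE|1-\vv_{i_l}|\le\sqrt{2\epsilon}$ by Cauchy--Schwarz, so (c) fails with probability at most $\sqrt{2\epsilon}/\kappa$. The last two bounds are at most $\kappa/8$ for large $C_1$. Thus (b)--(d) hold together with probability at least $\kappa/4$, as required.

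Let $V(T)$ be the set of nodes that compute some task in $T$. Whenever (b) holds we have $|V(T)|\le h$, and we draw a uniform $r$-subset $R'$ of $R^+\setminus V(T)$.

\emph{After a successful draw, $R'$ decodes badly.} Each column $\mathbf{g}$ of $\matG_{R'}$ satisfies $\matP\mathbf{g}=\mathbf{g}$ and $\va^T\mathbf{g}=0$. So $\matP\va$, which is non-zero by (c), is orthogonal to the column span of $\matG_{R'}$. Therefore
$$\err(\matG_{R'})\ge\frac{(\ones_k^T\matP\va)^2}{\|\matP\va\|_2^2}=\frac{(\va^T\vv)^2}{\va^T\matP\va}\ge\frac{(1-\kappa)^3}{(1+\kappa)^2}\cdot\frac m\beta\ge(1-5\kappa)(1+7\kappa)\epsilon k>\epsilon k.$$

\emph{Many different sets $R'$ arise.} Condition only on a tuple $T$ that satisfies (b). The law of $R'$ is then invariant under permutations of $[k]\setminus V(T)$, so $R'$ is a uniform $r$-subset of that set. Hence each pair $(T,R')$ has probability at most $(2/k)^m\binom{k-h}r^{-1}$.

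In a successful draw, $\matG_{R^+}$ has at most $\epsilon k$ zero rows. Deleting $h$ columns creates at most $sh$ more, so $\matG_{R'}$ has at most $5s^2\epsilon k$ zero rows. Every entry of $T$ is one of them. Thus a given $R'$ occurs in successful draws with at most $(5s^2\epsilon k)^m$ different tuples $T$. If $Z$ is the number of $r$-sets with error above $\epsilon k$, we conclude that
$$\frac\kappa8\le Z\,(10s^2\epsilon)^m\binom{k-h}r^{-1}.$$
By \eqref{eq:allstraggle}, and because $\kappa/(80s^2)\ge\delta^{(\kappa-\kappa^2)s}$ for large $s$,
$$\frac Z{\binom kr}\ge\frac\kappa8\left(\frac{\delta^{(1+\kappa)^2s}}{10s^2\epsilon}\right)^m\ge\left(\frac{\delta^{(1+3\kappa)s}}\epsilon\right)^m\ge\delta^{(1+3\kappa)(1+8\kappa)s\epsilon r}\,\epsilon^{-\epsilon r}.$$
Since $(1+3\kappa)(1+8\kappa)\le1+\xi$, the theorem follows.
\end{proof}

\section{Concatenated Gradient Codes}\label{sec:cgc}

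The CGC has the form $\matG=\matB\matC$. The \emph{outer code} $\matB$ forms slightly fewer than $r$ short sums of tasks, which we call \emph{symbols}. The \emph{inner code} $\matC$ gives each node a combination of symbols, in such a way that the master recovers almost all of them. This two-layer form is also used by the batch raptor codes of \cite{WLS}, where the symbols are sums over disjoint batches. Our symbols overlap, with each task in about $d$ of them, and the outer code has two properties. A lost symbol costs at most about $1/(\beta d)$ units of error, and an isolated group of fewer than $d$ lost symbols costs nothing. The first property gives the exponent $\epsilon r$ in Theorem \ref{thm:main}, and the second gives the base $\delta^s/\epsilon$.

Fix $\xi\in(0,1)$ and put $\kappa=\xi/10$. Choose an integer $\ell\ge1$ with $\beta^\ell\le\kappa/2$. Then choose integers $w>d\ge3$ with
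\begin{equation}\label{eq:params}
w\ge\frac{24\ell+20}\kappa,\qquad(1-3\kappa)\beta w\le d\le(1-2\kappa)\beta w-1.
\end{equation}
This is possible for all large $w$. Set
$$a=4\ell+2,\qquad\zeta=\frac1{(d+1)(w+1)},\qquad k_0=w\lceil k/w^2\rceil.$$
Note that $4a+1\le w$, $\zeta a\le1/2$, $2d\zeta<1$ and $k/w\le k_0\le k/w+w$. In this section, constants depend only on $\delta$ and $\xi$. We assume that $s\le k$ and that $s$ exceeds a large constant.

\subsection{Erasures in a Sparse Random Graph}
Let $\Gamma$ be a bipartite multigraph with a left side $X$ of $k_0$ vertices of degree $d$ and a right side $Y$ of $dk_0/w$ vertices of degree $w$. Let $\matM_{x,y}$ be the number of edges between $x\in X$ and $y\in Y$. For a vertex set $U$, write $e(U)$ for the number of edges inside $U$ and $\Gamma(U)$ for its set of neighbors. We sample $\Gamma$ by matching left and right half-edges uniformly at random. The next fact is standard (see \cite{HLW} for estimates of this kind).

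\begin{lemma}\label{lem:sparse}
There is a constant $\gamma_0>0$ such that, with probability at least $2/3$,
\begin{equation}\label{eq:sparse}
e(U)\le(1+\zeta)|U|\quad\text{for all }U\subseteq X\cup Y\text{ with }|U|\le\gamma_0k_0.
\end{equation}
\end{lemma}
\begin{proof}
Let $|U|=u\le k_0/w$. If $U$ violates the bound, then more than $(1+\zeta)u$ of its at most $du$ left half-edges are matched into $U$. This has probability at most $2^{du}(wu/k_0)^{(1+\zeta)u}$. There are at most $(2ek_0/u)^u$ sets of size $u$, so their total contribution is at most $[2^{d+1}ew^{1+\zeta}(u/k_0)^\zeta]^u$. For small $\gamma_0$ and $u\le\gamma_0k_0$ this is at most $4^{-u}$, and $\sum_{u\ge1}4^{-u}=1/3$.
\end{proof}

From now on $\Gamma$ satisfies \eqref{eq:sparse}. Fix a constant $\gamma>0$ with $\gamma\le\gamma_0/(2w^2)$ and $\delta+\gamma\le\delta^{1-\kappa}$. In particular, $2w\gamma k\le\gamma_0k_0$. The next lemma controls the cost of erasing a set $S$ of columns of $\matM$.

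\begin{lemma}\label{lem:flow}
For every $S\subseteq Y$ with $|S|\le\gamma k$ there is $\vz\in\RR^Y$, equal to $1$ on $S$ and supported within distance $2\ell$ of $S$, such that $\|\matM\vz\|_2^2\le(1+\kappa)w|S|$.
\end{lemma}
\begin{proof}
We may assume $S\neq\emptyset$. We first use a closure argument, as is common for sparse random graphs, to make the surroundings of $S$ a forest. Start with $K=S$. While there is a set $W$ disjoint from $K$ with $|W|\le a$ and $e(K\cup W)\ge e(K)+|W|+1$, add $W$ to $K$. After $j\le3|S|+1$ steps we have $|K|\le|S|+aj\le w|S|$. So \eqref{eq:sparse} applies, and
$$j-|S|\le e(K)-|K|\le\zeta(|S|+aj)\le(|S|+j)/2.$$
This forces $j\le3|S|$. The process therefore stops with $|K|\le(3a+1)|S|$.

Call the distance from a vertex to $K$ its \emph{depth}. For each vertex of depth between $1$ and $2\ell+1$, fix a \emph{parent edge} to a vertex of smaller depth. Consider an edge whose endpoints have depth at most $2\ell+1$ and are not both in $K$. We claim it is a parent edge. If not, follow parent edges from both endpoints back to $K$, and let $W$ be the set of vertices visited outside $K$. Then $|W|\le a$. The parent edges of $W$ together with the given edge show that $e(K\cup W)\ge e(K)+|W|+1$, a contradiction.

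So the vertices of depth $1,\dots,2\ell+1$ form disjoint trees, each attached to $K$ by one edge. At depth at most $2\ell$ in these trees, a left vertex has $d-1$ children and a right vertex has $w-1$. At most $w|S|$ trees are attached to $S$. In each of them, set $\vz_y=(-1/(w-1))^j$ for the right vertices $y$ of depth $2j$, where $1\le j\le\ell$. Set $\vz=1$ on $S$ and $\vz=0$ elsewhere. Then $\matM\vz$ is supported on $K$ and on the trees attached to $S$.

Let $q=(d-1)/(w-1)\le\beta$. A tree attached to $S$ has $((d-1)(w-1))^j$ left vertices of depth $2j+1$. At each of them, $\matM\vz$ has absolute value $(1-q)(w-1)^{-j}$ if $j<\ell$, and $(w-1)^{-\ell}$ if $j=\ell$. The tree therefore contributes
$$(1-q)^2\sum_{j=0}^{\ell-1}q^j+q^\ell\le1-q+\beta^\ell$$
to $\|\matM\vz\|_2^2$. As $w(1-q)\le w-d+1$, all the trees together contribute at most $(w-d+1+\kappa w/2)|S|$.

For $x\in X$, let $c_x$ be the number of edges from $x$ to $S$. If $x\in K$, then $(\matM\vz)_x=c_x$. The set $U=S\cup\Gamma(S)$ has at most $(w+1)|S|$ vertices, so \eqref{eq:sparse} gives
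$$\sum_{x\in\Gamma(S)}(c_x-1)=e(U)-|U|+|S|\le\Big(1+\frac1{d+1}\Big)|S|.$$
Since $c^2\le1+(d+1)(c-1)$ for $1\le c\le d$, the vertices of $K$ contribute at most $|K|+(d+2)|S|\le(3a+d+3)|S|$. Adding the two contributions, we get $\|\matM\vz\|_2^2\le(w+\kappa w/2+12\ell+10)|S|$. The lemma follows from \eqref{eq:params}.
\end{proof}

\subsection{The Outer Code}
The outer code consists of $w$ copies of $\matM$, together with one symbol for each $x\in X$ that sums the $w$ copies of $x$. Formally, the rows of $\matB$ are indexed by $X\times[w]$, its columns are indexed by the symbol set $\Sigma=(Y\times[w])\cup X$, and for $\vu\in\RR^\Sigma$,
\begin{equation}\label{eq:B}
(\matB\vu)_{(x,c)}=\vu_x+\sum_{y\in Y}\matM_{x,y}\vu_{(y,c)}.
\end{equation}
There are $wk_0\ge k$ rows, and each column has at most $w$ non-zero entries. By \eqref{eq:params}, the number of symbols $N=(d+1)k_0$ satisfies
\begin{equation}\label{eq:N}
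k/w\le N\le(1-\kappa)\beta k.
\end{equation}

The symbol $(y,c)$ is \emph{located} at the vertex $y$, and the symbol $x$ at the vertex $x$. Distances to symbols are measured in $\Gamma$ from their locations. Two symbols are \emph{linked} if their distance is at most $a$. Each symbol is linked to at most $\Delta:=w^{a+2}$ others. The \emph{clusters} of a set $J\subseteq\Sigma$ are the connected components of the link graph restricted to $J$. Let $H(J)$ be the total size of the clusters of $J$ that have at least $d$ symbols.

\begin{lemma}\label{lem:outer}
For every $J\subseteq\Sigma$ with $|J|\le\gamma k$ there is $\vu\in\RR^\Sigma$ that vanishes on $J$ and satisfies
$$\|\matB\vu-\ones_{wk_0}\|_2^2\le\frac{H(J)}{(1-4\kappa)\beta d}.$$
\end{lemma}
\begin{proof}
Let $\vu^0$ equal $1/d$ on $Y\times[w]$ and $0$ on $X$, so that $\matB\vu^0=\ones_{wk_0}$. For each cluster $F$ of $J$ we construct $\vu^F\in\RR^\Sigma$ that agrees with $\vu^0$ on $F$ and is supported within distance $2\ell$ of $F$.

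Suppose first that $|F|\ge d$. For $c\in[w]$, let $\vz^c$ be the vector that Lemma \ref{lem:flow} gives for $\{y:(y,c)\in F\}$. Set $\vu^F_{(y,c)}=\vz^c_y/d$, and $\vu^F=0$ on $X$. Then $\|\matB\vu^F\|_2^2\le(1+\kappa)w|F|/d^2$.

Now suppose that $|F|<d$. We use a unique neighbor argument, as for expander codes \cite{SS}. Let $T=F\cap X$, and let $S\subseteq Y$ be the set of locations of $F\setminus T$, so that $|S|+|T|<d$. Fix $x\in T$, and let $g$ be the number of neighbors of $x$ that are also adjacent to $T\setminus\{x\}$. The set $U=T\cup\Gamma(x)$ has fewer than $2d$ vertices. Since $2d\zeta<1$, \eqref{eq:sparse} gives
$$d+g\le e(U)\le|U|=|T|+|\Gamma(x)|.$$
Hence $|\Gamma(x)|-g>|S|$, and $x$ has a neighbor $y_x\notin S$ that is adjacent to no other vertex of $T$.

Let $\vz\in\RR^Y$ equal $1/d$ on $S$ and vanish outside $S\cup\{y_x:x\in T\}$. For each $x\in T$, choose $\vz_{y_x}$ so that $(\matM\vz)_x=0$. These choices do not affect one another. Define $\vu^F_{(y,c)}=\vz_y$ for all $y$ and $c$, and $\vu^F_x=-(\matM\vz)_x$ for all $x\in X$. This vector agrees with $\vu^0$ on $F$ and is supported within distance $2$ of $F$. By \eqref{eq:B}, $\matB\vu^F=\mathbf{0}$.

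Finally, let $\vu=\vu^0-\sum_F\vu^F$. Different clusters are at distance more than $a=4\ell+2$, so $\vu$ vanishes on $J$. The vector $\matB\vu^F$ is supported on rows $(x,c)$ with $x$ within distance $2\ell+1$ of $F$, so these vectors have disjoint supports. Thus $\|\matB\vu-\ones_{wk_0}\|_2^2\le(1+\kappa)wH(J)/d^2$. By \eqref{eq:params}, $(1+\kappa)w/d\le1/((1-4\kappa)\beta)$.
\end{proof}

\subsection{The Inner Code}
Give each node $b=\lfloor s/w\rfloor$ slots, and make $D=\lfloor kb/N\rfloor$ replicas of each symbol. Place the $ND$ replicas in distinct slots, uniformly at random. The $N\times k$ matrix $\matC$ has an independent uniform $[0,1]$ entry wherever a node holds a replica of a symbol, and zeros elsewhere. The CGC is the matrix $\matG$ formed by any $k$ fixed rows of $\matB\matC$. Its load is at most $bw\le s$. From \eqref{eq:params} and \eqref{eq:N},
\begin{equation}\label{eq:D}
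D\le s,\qquad d(D-1)\ge(1-3\kappa)s-O(1).
\end{equation}

If the support of a square submatrix of $\matC$ contains a perfect matching, then its determinant is a non-zero polynomial in the entries. Almost surely all such submatrices are invertible, and we assume this from now on.

Fix a set $R$ of $r$ non-stragglers. For $J\subseteq\Sigma$, let $\nu(J)$ be the number of nodes in $R$ that hold a symbol of $J$. We use the deficiency $|J|-\nu(J)$ from matching theory \cite{LP}. It is supermodular, so the union $J_R$ of all its maximizers is again a maximizer. We regard $J_R$ as the set of lost symbols.

\begin{lemma}\label{lem:hall}
We have $\nu(J_R)\le|J_R|$. The column span of $\matC_R$ contains every vector that vanishes on $J_R$.
\end{lemma}
\begin{proof}
The empty set has deficiency $0$, which gives the first claim. For $J$ disjoint from $J_R$, maximality gives $\nu(J\cup J_R)-\nu(J_R)\ge|J|$. By Hall's theorem, the symbols outside $J_R$ can be matched to distinct nodes of $R$ that hold them and hold no symbol of $J_R$. The columns of these nodes vanish on $J_R$ and form an invertible matrix on the other rows.
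\end{proof}

We next show that, on average over the placement, symbols are lost at most as often as if the losses were independent and rare. Put $p=eD\,\delta^{(1-\kappa)(D-1)}$.

\begin{lemma}\label{lem:inner}
Fix $R$. Over the random placement, $\PP(|J_R|>\gamma k)\le8^{-k}$, and for every non-empty $F\subseteq\Sigma$,
$$\PP\big(F\subseteq J_R,\ |J_R|\le\gamma k\big)\le(4ep)^{|F|}.$$
\end{lemma}
\begin{proof}
Fix a set $J$ of $j\ge1$ symbols. If $\nu(J)\le j$, then some $j$ of its $Dj$ replicas already meet every node of $R$ that holds a symbol of $J$. Fix a choice of $j$ replicas and reveal their slots. Let $W$ consist of their nodes and all the stragglers, so $|W|\le\delta k+j$. The remaining replicas of $J$ must all land in $W$. While they do, the fraction of free slots that lie in $W$ stays at most $|W|/k$. Using $\binom{Dj}j\le(eD)^j$, Lemma \ref{lem:hall} and a union bound, we get
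\begin{equation}\label{eq:size}
\PP(|J_R|=j)\le\binom Nj\left[eD\Big(\delta+\frac jk\Big)^{D-1}\right]^j.
\end{equation}
By \eqref{eq:N}, the bracket is always at most $\lambda:=eD(1-\kappa\beta)^{D-1}$, which tends to $0$ as $s\to\infty$. So $\PP(|J_R|>\gamma k)\le2^k\lambda^{\gamma k}\le8^{-k}$ for large $s$.

For $j\le\gamma k$ the bracket is at most $p$, so \eqref{eq:size} is at most $(eNp/j)^j$. The law of the placement is invariant under permutations of $\Sigma$, and the definition of $J_R$ does not depend on the labels of the symbols. Given $|J_R|=j$, the set $J_R$ is therefore a uniform $j$-subset of $\Sigma$. With $f=|F|$, the probability we want is at most
$$\sum_{f\le j\le\gamma k}\PP(|J_R|=j)\,(j/N)^f.$$
The terms with $j\le2eNp$ sum to at most $(2ep)^f$. A term with $j>2eNp$ is at most $(ep)^f(eNp/j)^{j-f}\le(ep)^f2^{f-j}$. The total is at most $(2ep)^f+2(ep)^f\le(4ep)^f$.
\end{proof}

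\subsection{Decoding Error of Concatenated Gradient Codes}

\begin{theorem}\label{thm:upper}
For every $\xi\in(0,1)$ there is $C_2=C_2(\delta,\xi)$ such that the following holds for $C_2\le s\le k$. With probability at least $1/3$ over its construction, the CGC is a code of load $s$ that satisfies
$$\PP\big(\err(\matA)>0\big)\le k\,\delta^{(1-\xi)s}$$
and, simultaneously for all $\epsilon\in(0,1]$,
$$\PP\big(\err(\matA)>\epsilon k\big)\le\left(\frac{\delta^{(1-\xi)s}}\epsilon\right)^{\epsilon r}.$$
In both bounds the code is fixed and only the stragglers are random.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:sparse}, it suffices to fix $\Gamma$ satisfying \eqref{eq:sparse} and show that at least half of all placements work.

Let $d\le u\le N$. We count the sets $F$ of $u$ symbols whose clusters all have size at least $d$. Pick one root in each cluster. There are at most $\sum_{i\le u/d}\binom Ni\le(ekd/u)^{u/d}$ possible sets of roots. Given the roots, a breadth-first search recovers $F$ if we specify, for each of the $u$ symbols visited, which of the symbols linked to it lie in $F$. So there are at most $(ekd/u)^{u/d}2^{\Delta u}$ such sets.

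For a given placement, let $\pi_u$ be the probability over $R$ that $H(J_R)=u$ and $|J_R|\le\gamma k$. In this event $J_R$ contains one of the sets just counted. Averaging Lemma \ref{lem:inner} over $R$ gives
$$\EE[\pi_u]\le(ekd/u)^{u/d}(2^{\Delta+2}ep)^u.$$
By \eqref{eq:D}, $p^d=O(s^d\delta^{(1-4\kappa)s})$. Hence $e(2^{\Delta+4}ep)^d\le\theta:=\delta^{(1-5\kappa)s}$ for large $s$, and so $\EE[\pi_u]\le4^{-u}(\theta kd/u)^{u/d}$. By Markov's inequality, with probability at least $1-\sum_{u\ge3}2^{-u}=3/4$,
\begin{equation}\label{eq:piu}
\pi_u\le2^{-u}(\theta kd/u)^{u/d}\quad\text{for all }d\le u\le N.
\end{equation}
By Lemma \ref{lem:inner} and a union bound, with probability at least $1-4^{-k}$ we also have $|J_R|\le\gamma k$ for every $R$. At least half of all placements have both properties. Fix one of them.

We claim that for every real $\tau>0$,
\begin{equation}\label{eq:tail}
\PP\big(H(J_R)\ge d\tau\big)\le(\theta k/\tau)^\tau.
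\end{equation}
This is trivial for $\tau\le\theta k$. The function $x\mapsto(\theta k/x)^x$ decreases for $x\ge\theta k$, and $H$ is either $0$ or at least $d$. So for $\tau>\theta k$ the claim follows by summing \eqref{eq:piu} over $u\ge\max\{d,d\tau\}$.

Deleting rows cannot increase the error. Lemmas \ref{lem:outer} and \ref{lem:hall} therefore give, for every $R$,
$$\err(\matG_R)\le\frac{H(J_R)}{(1-4\kappa)\beta d}.$$
If $\err(\matA)>0$, then $H(J_R)\ge d$, and \eqref{eq:tail} with $\tau=1$ gives the first bound. If $\err(\matA)>\epsilon k$, then $H(J_R)\ge d\tau$ for $\tau=(1-4\kappa)\epsilon r$. For large $s$ we have $\theta k/\tau\le\delta^{(1-6\kappa)s}/\epsilon$. Since $\epsilon\le1$,
$$\PP\big(\err(\matA)>\epsilon k\big)\le\left(\frac{\delta^{(1-6\kappa)s}}\epsilon\right)^{(1-4\kappa)\epsilon r}\le\left(\frac{\delta^{(1-10\kappa)s}}\epsilon\right)^{\epsilon r}.$$
As $10\kappa=\xi$, this is the second bound.
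\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper} together give Theorem \ref{thm:main}.

\section{Approximate Gradient Coding Capacity}

We first specialize to the setting of Theorem \ref{thm:cpe}.

\begin{cor}\label{cor:log}
Fix $C>1$ and $c>0$. Let $s\sim C\log k/\log(1/\delta)$ and $\epsilon\sim c\log k/k$. The least failure probability at level $\epsilon$ among all codes of load $s$ is
$$\exp\Big(-\big((1-\delta)\,c\,(C-1)+o(1)\big)\log^2k\Big).$$
\end{cor}
\begin{proof}
For fixed $\xi$ and large $k$, both Theorem \ref{thm:lower} and Theorem \ref{thm:upper} apply. We have $\delta^{(1\pm\xi)s}/\epsilon=k^{1-(1\pm\xi)C+o(1)}$ and $\epsilon r\sim(1-\delta)c\log k$. Now let $\xi\to0$.
\end{proof}

Since $\log(1/\delta)>1-\delta$, the logarithmic loads allowed in Theorem \ref{thm:cpe} all have $C>1$. By Lemma \ref{lem:frc}, the exponents of the FRC and of the graph codes fall short of the optimum by a factor $\Omega(\log k)$. We now turn to the general tradeoff.

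\begin{theorem}\label{thm:capacity}
Let $0\le\eta\le1/3$, and let $k\to\infty$.
\begin{enumerate}
\item If $\epsilon\to0$, $\epsilon k\to\infty$ and $\log(1/\eta)=o(k)$, then
$$s^*(k,\epsilon,\eta)=(1+o(1))\,\sigma,\qquad\text{where}\quad\sigma:=\frac1{\log(1/\delta)}\left(\log\frac1\epsilon+\frac{\log(1/\eta)}{(1-\delta)\epsilon k}\right).$$
\item Let $0\le\epsilon\le1/2$, $\bar\epsilon=\max\{\epsilon,1/k\}$ and $E=\min\{\log(1/\eta),k\}$. With constants depending only on $\delta$,
$$s^*(k,\epsilon,\eta)=\Theta(Q),\qquad\text{where}\quad Q:=\log\frac1{\bar\epsilon}+\frac E{\bar\epsilon k}.$$
\end{enumerate}
\end{theorem}
\begin{proof}
In part 1, we have $(\delta^\sigma/\epsilon)^{\epsilon r}=\eta$. The hypotheses give $\sigma\to\infty$ and $\epsilon\sigma\to0$, and hence $\sigma=o(k)$. Fix $\xi$ and take $k$ large. By Theorem \ref{thm:upper}, load $\lceil\sigma/(1-\xi)\rceil$ suffices. By Theorem \ref{thm:lower}, every code of load $\lceil\sigma/(1+\xi)\rceil-1$ fails with probability greater than $\eta$. Now let $\xi\to0$.

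For part 2, take $\xi=1/2$ in both theorems, and note that $\log2\le Q\le2/\bar\epsilon$. For the upper bound, let $s=\lceil C_3Q\rceil$ for a large constant $C_3$. If $s\ge k$, the all ones matrix has load $s$ and error $0$. Otherwise Theorem \ref{thm:upper} gives failure probability at most $e^{-E}$, by its first bound if $\epsilon<1/k$ and by its second if $\epsilon\ge1/k$. If $E<k$, then $e^{-E}=\eta$. If $E=k$, the failure probability is below $1/\binom kr$, so it is $0$.

For the lower bound, note that $s^*\ge1$. Put $s'=C_1s^*$ and $\epsilon'=C_1\bar\epsilon$. An optimal code has load $s'$ and fails at level $\epsilon'$ with probability at most $\eta$. If $\epsilon's'>1/C_1$, then $s^*=\Omega(1/\bar\epsilon)=\Omega(Q)$. Otherwise Theorem \ref{thm:lower} gives $\eta\ge(\delta^{3s'/2}/\epsilon')^{\epsilon'r}$, so
$$\tfrac32s'\log\frac1\delta+\log C_1\ge\log\frac1{\bar\epsilon}+\frac E{C_1\bar\epsilon k}.$$
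Again $s^*=\Omega(Q)$.
\end{proof}

Part 1 is Theorem \ref{thm:informalcap}. The extreme cases of part 2 agree with known results. For $\epsilon=\eta=0$ the load is linear, as in \cite{TLDK}. For $\epsilon=0$ and $\eta=1/k$ it is logarithmic, as in \cite{CPE,WLS}. For $\eta=0$ and $\epsilon\ge1/k$ it has the order $1/\epsilon$ achieved in \cite{RTTD}.

\section{Conclusion and Open Problems}

For a fixed fraction of random stragglers, the least load of an approximate gradient code is asymptotically a sum of two terms. One pays for the accuracy $\epsilon$, and the other pays for the reliability $\eta$. A single code, built from two sparse random graphs without knowledge of $\epsilon$ or $\eta$, attains this tradeoff. Our methods leave the following questions open.

\medskip
\noindent{\bf Leading constants at the boundary:} Theorem \ref{thm:capacity} gives only the order of $s^*$ when $\epsilon k$ is bounded, when $\epsilon$ is constant, or when $\eta$ is exponentially small in $k$. What are the leading constants in these regimes?

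\medskip
\noindent{\bf Practical parameters:} The CGC can be sampled in polynomial time, but our threshold $C_2$ is very large, and we make no claim about small systems. An explicit construction with a useful guarantee at moderate load would be of interest.

\medskip
\noindent{\bf Fast and stable decoding:} Our inner code uses generic real coefficients, and we do not bound the condition number of the decoding problem. Can the same tail be attained with binary coefficients, or with a decoder that runs in nearly linear time?

\end{document}
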